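# A Short Proof of the Bethe Lower Bound for Attractive Graphical Models in the Continuous Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe partition function is a standard substitute for the partition function of a graphical model. Ruozzi (2017) proved that it is a lower bound for attractive models with continuous variables. That proof discretizes the model and rests on two substantial discrete results: an asymptotic count of assignments on graph covers and a variant of the four functions theorem. We give a short, self-contained proof with no covers, counting or discretization. A geometric series shows that log-supermodular potentials can be rescaled, one variable at a time, until they are positively correlated up to an arbitrarily small error. Jensen's inequality then gives the lower bound. The potentials need not be continuous or locally bounded.

## 1 INTRODUCTION

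A graphical model describes a probability distribution as a product of local potentials. Its normalizing constant $Z$ is hard to compute and is often replaced by the Bethe partition function $Z_{\mathrm B}$, the optimal value of the variational problem behind loopy belief propagation (Yedidia et al., 2005). In general, $Z_{\mathrm B}$ may lie on either side of $Z$.

For attractive models it lies below. Ruozzi (2012) proved this for binary variables, settling a conjecture of Sudderth et al. (2007), by combining a new correlation inequality with the graph cover formula of Vontobel (2013). Ruozzi (2017) carried both ingredients to continuous variables by discretization and obtained $Z_{\mathrm B}\le Z$ there as well. Proofs that avoid the cover formula are known for binary pairwise models: Weller and Jebara (2014) clamp variables, and Watanabe (2026) deletes edges while adjusting the fields.

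The work closest to ours in method is that of Straszak and Vishnoi (2017), which builds on Anari and Oveis Gharan (2017); see also Chertkov et al. (2018). For binary models, they divide the potentials into two groups and process the shared variables one at a time. They obtain $Z_{\mathrm B}\le Z$ whenever a $2\times 2$ determinant is nonnegative at every step, and they verify this condition for real stable potentials.

In this work, we reprove the main result of Ruozzi (2017), the continuous lower bound (Corollary 3.4 there). The pattern of our induction is that of Straszak and Vishnoi. We add two things: the observation that log-supermodularity survives each step, and a one-variable inequality that holds on any set of real numbers. The second lets the whole argument take place in the continuous model.

## 2 PREREQUISITES

Let $G=(V,\mathcal A)$ be a finite hypergraph with $V=\{1,\dots,n\}$. The variable $x_i$ ranges over a Borel set $\mathcal X_i\subseteq\mathbb R$ with a nonzero $\sigma$-finite measure $dx_i$, for instance Lebesgue measure on $\mathbb R$ or on an interval. Write $\mathcal X_\alpha=\prod_{i\in\alpha}\mathcal X_i$ and $\mathcal X=\mathcal X_V$. All functions are Borel measurable, and integrals of nonnegative functions are reordered freely by Tonelli's theorem.

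A graphical model on $G$ is given by potentials $f_i:\mathcal X_i\to(0,\infty)$ and $f_\alpha:\mathcal X_\alpha\to(0,\infty)$. Its partition function is

$$Z(G)=\int_{\mathcal X}\prod_{i\in V}f_i(x_i)\prod_{\alpha\in\mathcal A}f_\alpha(x_\alpha)\,dx .$$

Ruozzi (2017) also assumes that all potentials are locally bounded, continuous almost everywhere, and at least some $\epsilon>0$. Of these assumptions we need only the last, and only for the $f_\alpha$.

### 2.1 The Bethe Free Energy

A family of pseudomarginals $\tau$ consists of probability densities $\tau_i$ on $\mathcal X_i$ and $\tau_\alpha$ on $\mathcal X_\alpha$ such that $\tau_i$ is the $i$th marginal of $\tau_\alpha$ whenever $i\in\alpha$. The Bethe free energy $F_{\mathrm B}$ is the energy minus the Bethe entropy. With its terms grouped by potential,

$$-F_{\mathrm B}(G,\tau)=\sum_{i\in V}\mathbb E_{\tau_i}\log\frac{f_i}{\tau_i}+\sum_{\alpha\in\mathcal A}\mathbb E_{\tau_\alpha}\log\frac{f_\alpha\prod_{i\in\alpha}\tau_i}{\tau_\alpha}. \tag{1}$$

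Let $\mathcal M_L$ be the set of families $\tau$ for which these expectations and their sum are defined in $[-\infty,\infty]$. The Bethe partition function is given by

$$\log Z_{\mathrm B}(G)=\sup_{\tau\in\mathcal M_L}\big(-F_{\mathrm B}(G,\tau)\big).$$

### 2.2 Log-supermodularity

A function $g$ on a product of subsets of $\mathbb R$, with values in $(0,\infty]$, is log-supermodular if

$$g(x)g(y)\le g(x\wedge y)\,g(x\vee y)\quad\text{for all }x,y,$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. We allow the value $\infty$ so that intermediate integrals need not converge. A model is attractive, or log-supermodular decomposable, if every $f_\alpha$ is log-supermodular.

Every positive function of one variable is log-supermodular. The property is preserved by taking products and by adding variables on which the function does not depend. It is also preserved by integration. We include the standard proof of this fact, which goes back to Ahlswede and Daykin (1978).

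**Lemma 2.1** (Karlin and Rinott (1980)). *If $g(x,s)$ is log-supermodular and $\nu$ is a probability measure for the scalar variable $s$, then $\bar g(x)=\int g(x,s)\,d\nu(s)$ is log-supermodular.*

*Proof.* Fix $x,y$. For $s\le t$, put

$$\begin{aligned}p&=g(x,s)g(y,t), & P&=g(x\wedge y,s)g(x\vee y,t),\\ q&=g(x,t)g(y,s), & Q&=g(x\wedge y,t)g(x\vee y,s).\end{aligned}$$

Log-supermodularity gives $p,q\le P$ and $pq\le PQ$. Hence $p+q\le P+Q$. Indeed, this is trivial if $P=\infty$, and otherwise $(P-p)(P-q)\ge0$ gives $p+q\le P+pq/P\le P+Q$. Both $p+q$ and $P+Q$ are symmetric in $s$ and $t$, so the inequality holds for all $s,t$. Integrating it gives $2\bar g(x)\bar g(y)\le2\bar g(x\wedge y)\bar g(x\vee y)$. □

## 3 THE CONTINUOUS CASE

The proof has three steps. The first splits one shared variable into two independent copies. The second repeats this until no two potentials share a variable. The third applies Jensen's inequality to each potential separately.

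### 3.1 Splitting One Variable

After a suitable rescaling, the two arguments of a log-supermodular kernel can be integrated independently at an arbitrarily small cost.

**Theorem 3.1.** *Let $\nu$ be a probability measure on a Borel set $S\subseteq\mathbb R$, and let $K:S^2\to(0,\infty]$ be log-supermodular. If $\int K(t,t)\,d\nu(t)<\lambda<\infty$, then there is a function $u:S\to(0,\infty)$ such that*

$$\iint K(s,t)\,\frac{u(t)}{u(s)}\,d\nu(s)\,d\nu(t)<\lambda .$$

The proof is in Appendix A. The product of $K$ around a cycle is at most the product of the corresponding diagonal values. The powers of $K$ therefore grow no faster than the powers of its trace, and $u$ can be taken to be a geometric series in $K$.

### 3.2 A Correlation Inequality

Call $h:\mathcal X\to(0,\infty)$ a *product function* if $h(x)=\prod_i u_i(x_i)$ for some $u_i:\mathcal X_i\to(0,\infty)$.

**Theorem 3.2.** *Let $\mu$ be a product probability measure on $\mathcal X$, and let $g_1,\dots,g_d:\mathcal X\to(0,\infty]$ be log-supermodular. If $\mathbb E_\mu[g_1\cdots g_d]<\lambda<\infty$, then there are product functions $h_1,\dots,h_d$ such that*

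$$\prod_{a=1}^d h_a\equiv1\qquad\text{and}\qquad\prod_{a=1}^d\mathbb E_\mu[g_ah_a]<\lambda .$$

The proof is in Appendix B. It separates two functions by applying Theorem 3.1 to each variable in turn, and then separates $d$ functions by removing one at a time.

### 3.3 Putting It All Together

We apply Theorem 3.2 to the product of the one-variable pseudomarginals. Write $r^-=\max(-r,0)$.

**Theorem 3.3.** *Consider an attractive model on $G$. Let $\tau\in\mathcal M_L$ and $\mu(x)=\prod_i\tau_i(x_i)$. If $\mathbb E_\mu(\log f_\alpha)^-<\infty$ for every $\alpha\in\mathcal A$, then $-F_{\mathrm B}(G,\tau)\le\log Z(G)$.*

*Proof.* We may assume that $Z(G)<\infty$ and that no term of (1) is $-\infty$. Let $a$ range over all vertices and hyperedges, with a vertex $i$ regarded as the set $\{i\}$. Define

$$g_i=f_i/\tau_i,\qquad g_\alpha=f_\alpha,\qquad \pi_a(x)=\tau_a(x_a)\prod_{i\notin a}\tau_i(x_i),$$

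with $g_i=1$ where $\tau_i=0$. Each $g_a$ is log-supermodular on $\mathcal X$, and $\mathbb E_\mu(\log g_a)^-<\infty$ by our assumptions. Each $\pi_a$ is a probability density with the same one-variable marginals as $\mu$. In this notation,

$$-F_{\mathrm B}(G,\tau)=\sum_a\mathbb E_{\pi_a}\log\frac{g_a\mu}{\pi_a}\qquad\text{and}\qquad\mathbb E_\mu\prod_a g_a\le Z(G).$$

Fix a finite $\lambda>Z(G)$, and take the product functions $h_a$ given by Theorem 3.2. The numbers $\mathbb E_\mu[g_ah_a]$ are positive and their product is finite, so each is finite.

We check that each $\log h_a$ is $\mu$-integrable. It has the integrable upper bound

$$\log h_a=\log(g_ah_a)-\log g_a\le g_ah_a+(\log g_a)^- .$$

Since $\log h_a=-\sum_{b\ne a}\log h_b$, it also has an integrable lower bound. By Fubini's theorem, each of the one-variable summands of $\log h_a$ is then $\mu$-integrable. As $\pi_a$ and $\mu$ have the same one-variable marginals, $\log h_a$ is $\pi_a$-integrable and

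$$\sum_a\mathbb E_{\pi_a}\log h_a=\sum_a\mathbb E_\mu\log h_a=0 .$$

Adding this identity and applying Jensen's inequality to each term gives

$$-F_{\mathrm B}(G,\tau)=\sum_a\mathbb E_{\pi_a}\log\frac{g_ah_a\mu}{\pi_a}\le\sum_a\log\mathbb E_\mu[g_ah_a]<\log\lambda .$$

Now let $\lambda$ decrease to $Z(G)$. □

If $f_\alpha\ge\epsilon$, then $(\log f_\alpha)^-$ is bounded, so Theorem 3.3 applies to every $\tau\in\mathcal M_L$. Taking the supremum gives the theorem of Ruozzi (2017).

**Corollary 3.4.** *If every $f_\alpha$ is log-supermodular and bounded below by some $\epsilon>0$, then $Z_{\mathrm B}(G)\le Z(G)$.*

## 4 DISCUSSION

We close with some remarks on the proof and its scope. First, the only results used without proof are Jensen's inequality and the theorems of Fubini and Tonelli. The original argument bounds $Z_{\mathrm B}(G)$ by an average over $M$-covers $H$ as $M\to\infty$, and then shows that $Z(H)\le Z(G)^M$. Each of these steps needs a discrete theorem and a passage to the continuum. Both statements about covers are of independent interest, and we neither use nor reprove them. Starting instead from the binary criterion of Straszak and Vishnoi (2017) would still require discretizing the variables, encoding them in bits, and proving that the Bethe free energies converge. Theorem 3.1 removes all of these steps.

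Second, the hypotheses are weaker than the original ones. The $f_i$ may decay at infinity, as is needed for $Z(G)$ to be finite on $\mathbb R^n$ when the $f_\alpha$ are bounded below. Theorem 3.3 also covers potentials with no positive lower bound. For example, it applies to $f_{ij}=\exp(c_{ij}x_ix_j)$ with $c_{ij}\ge0$, and so to attractive Gaussian models, whenever the $\tau_i$ have finite first moments. Taking each $dx_i$ to be counting measure on a finite set gives the discrete lower bound for positive potentials.

Third, Theorem 3.2 resembles the discrete sandwich theorem of Frank (1982). That theorem implies that for supermodular set functions $\phi$ and $\psi$ there is a modular $m$ with $\max(\phi-m)+\max(\psi+m)=\max(\phi+\psi)$. In Theorem 3.2, logarithms of product functions play the role of $m$, and $\log\mathbb E_\mu\exp$ replaces the maximum.

Finally, the cancellation of the terms $\mathbb E_{\pi_a}\log h_a$ uses the full marginalization constraints. Expectation propagation matches only selected moments, so the argument does not settle whether that approximation is also a lower bound.

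## A PROOF OF THEOREM 3.1

For any $t_0,\dots,t_k\in S$, with $t_{k+1}=t_0$,

$$\prod_{j=0}^kK(t_j,t_{j+1})\le\prod_{j=0}^kK(t_j,t_j). \tag{2}$$

This is a case of the rearrangement inequality of Lorentz (1953), and it follows by induction from the trivial case $k=0$. Let $m$ be a largest entry of the cycle, with predecessor $p$ and successor $q$. Then $K(p,m)K(m,q)\le K(p,q)K(m,m)$, which removes $m$ from the cycle.

Next we use the usual construction of a subinvariant function from Perron–Frobenius theory (Seneta, 1981). Let $T=\int K(t,t)\,d\nu(t)$. Choose $r$ with $T<r<\lambda$ and a point $o$ with $K(o,o)<\infty$. Define

$$w_0(s)=K(s,o),\qquad w_{k+1}(s)=\int K(s,t)\,w_k(t)\,d\nu(t),\qquad u=\sum_{k\ge0}r^{-k}w_k>0 .$$

Applying (2) to the cycle $o,s,t_1,\dots,t_k$ and integrating over $t_1,\dots,t_k$ gives

$$K(o,s)\,w_k(s)\le K(o,o)\,K(s,s)\,T^k .$$

Since $K(o,s)>0$ and $T<r$, the sum $u(s)$ is finite whenever $K(s,s)$ is finite, and hence for $\nu$-almost every $s$. Moreover,

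$$\int K(s,t)\,u(t)\,d\nu(t)=\sum_{k\ge0}r^{-k}w_{k+1}(s)\le r\,u(s).$$

Reset $u$ to $1$ on the null set where it is infinite. The last inequality still holds for almost every $s$. Dividing it by $u(s)$ and integrating over $s$ bounds the double integral in the theorem by $r<\lambda$. □

## B PROOF OF THEOREM 3.2

We first treat two functions. We claim that if $f$ and $g$ are log-supermodular and $\mathbb E_\mu[fg]<\lambda$, then some product function $h$ satisfies

$$\mathbb E_\mu[f/h]\;\mathbb E_\mu[gh]<\lambda . \tag{3}$$

The proof is by induction on $n$. For $n=0$ the functions are constants, and we take $h=1$. For $n\ge1$, write $x=(x_1,y)$ and $\mu=\nu\otimes\mu'$, and set

$$K(s,t)=\int f(s,y)\,g(t,y)\,d\mu'(y).$$

The integrand is log-supermodular in $(s,t,y)$, so $K$ is log-supermodular by Lemma 2.1, applied to each coordinate of $y$. Also $\int K(t,t)\,d\nu(t)=\mathbb E_\mu[fg]<\lambda$. Take $u$ from Theorem 3.1 and define

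$$f'(y)=\int\frac{f(s,y)}{u(s)}\,d\nu(s),\qquad g'(y)=\int g(t,y)\,u(t)\,d\nu(t).$$

By Lemma 2.1, these are log-supermodular functions of $n-1$ variables, and

$$\mathbb E_{\mu'}[f'g']=\iint K(s,t)\,\frac{u(t)}{u(s)}\,d\nu(s)\,d\nu(t)<\lambda .$$

By induction, some product function $h'(y)$ satisfies $\mathbb E_{\mu'}[f'/h']\,\mathbb E_{\mu'}[g'h']<\lambda$. This is (3) with $h(x)=u(x_1)h'(y)$.

The theorem now follows by induction on $d$. For $d=1$, take $h_1=1$. For $d\ge2$, apply (3) to $f=g_1$ and $g=g_2\cdots g_d$. Then $c=\mathbb E_\mu[g_1/h]$ lies in $(0,\infty)$, and

$$\mathbb E_\mu[(g_2h)\,g_3\cdots g_d]<\lambda/c .$$

The induction hypothesis, applied to the log-supermodular functions $g_2h,g_3,\dots,g_d$ and the bound $\lambda/c$, gives product functions $k_2,\dots,k_d$. Take $h_1=1/h$, $h_2=hk_2$, and $h_a=k_a$ for $a\ge3$. □
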